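\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}

\begin{document}

\begin{center}
{\Large \bf Communication Requirements of Nonparametric Detection over Lines, Rings and Lattices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
An anomalous structure is to be detected in a network whose nodes hold one sample each, with the typical and anomalous distributions both unknown. A centralized test resolves structures of $\omega(\log n)$ nodes. This paper asks how many bits the links must carry if the network is to run a test itself. Protocols may be randomized and interactive, subject to a total of $b$ bits per link. For intervals in a line network, universal consistency is shown to require $b\to\infty$ and a minimum length $\omega(\log n+2^{-b}\log n\log\log n)$. One deterministic pass along the line attains this bound whenever $2^b=\omega(\log^* n)$. Hence the centralized resolution is preserved exactly when $b\geq\log_2\log\log n-O(1)$, with or without interaction. The same holds for ring networks. In contrast, a bounded number of bits per link suffices for disks and rectangles in lattices of dimension at least two. The converse also shows that interaction cannot restore exponential error decay in a tandem of sensors with bounded link budgets.
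\end{abstract}

\section{Introduction}

We consider a network in which every node observes one sample. Either all samples come from a distribution $p$, or the nodes of some geometric structure draw theirs from another distribution $q$. Neither distribution is known. Zou, Liang and Poor \cite{ZLP} proposed a scan test for this problem based on the maximum mean discrepancy. For intervals in lines and rings, and for disks and rectangles in lattices, they found the same resolution: to be detectable for every $p\neq q$, the smallest candidate structure must have $\omega(\log n)$ nodes.

Their leading application is intrusion detection by a sensor network. In their model, however, the links only define the shapes of the structures, and the test has access to all samples. In a sensor network the links must also carry the evidence. We therefore ask how many bits each link must carry for the network to reach the same resolution on its own. The answer separates geometries that have the same centralized resolution.

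Logarithms are natural unless marked otherwise. We write $\log^{(j)}$ and $\exp^{(j)}$ for $j$-fold iterates, $\log^*n$ for the least $j$ with $\exp^{(j)}(1)\geq n$, and $x_+=\max\{x,0\}$. The notation $f=\omega(g)$ means $f/g\to\infty$.

\subsection{Main Contributions}

Suppose that each link may carry $b=b_n$ bits in total, and put
\begin{equation}
\Psi(n,b)=\log n\,\big(1+2^{-b}\log\log n\big).
\end{equation}
We show that a line or ring can resolve only intervals of length $\omega(\Psi(n,b))$, however the bits are divided among directions and rounds. A one-way protocol matches this bound when $2^b=\omega(\log^*n)$. For still smaller budgets tending to infinity, our bounds differ by a factor $\log^{(j)}n$ with $j$ arbitrary. For bounded budgets, universal consistency is impossible at any length. In a lattice, on the other hand, a budget depending only on the dimension gives resolution $\omega(\log n)$.

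The main difficulty is the converse for interactive protocols. The bits on a link depend on samples from both sides, so they are not the state of a machine that reads the samples in order. We study instead the best test that any remote party could perform by conversing over the link. Its value is a piecewise affine function of the likelihood ratio threshold. Although the party may have doubly exponentially many strategies in $b$, this function has at most $2^b$ breakpoints, and one more sample can improve it only near them.

\subsection{Related Work}

Centralized detection of geometric structures is studied in \cite{ADH,ACD} for parametric models and in \cite{ZLP,ACTW} for unknown distributions. These works place no constraint on communication.

One-way communication along a line is the tandem model of decentralized detection, or equivalently testing with time-varying finite memory; see \cite{BOS} for a survey of memory constraints. For two known distributions, a bounded memory gives vanishing error \cite{Cover}. Tay, Tsitsiklis and Win \cite{TTW} showed that with one-bit messages the error decays subexponentially, and no faster than $\exp(-cn^d)$ for any $d>1/2$ if the divergences are finite. Wang \cite{Wang} proved tight worst-case bounds for approximate counting by one-way programs. He used a potential to which each memory state can contribute only a bounded amount per step, and our Lemma \ref{lem:band} follows this idea. These converses concern a single pass. Interactive computation of functions on a line was studied by Tiwari \cite{Tiwari}. We know of no earlier result on the link budget needed to detect a structure.

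We use several standard tools: cut-and-paste and fooling set arguments \cite{KN}, amplification by alternating AND and OR \cite{MS}, penalized pruning of dyadic trees \cite{Donoho}, and recursive circuit layout \cite{Leis}. Our lattice test searches for clusters of local marks, as do the percolation tests of \cite{AG}.

\subsection{Organization of the Paper}

Section \ref{sec:model} gives the model. Section \ref{sec:line} treats the line, Section \ref{sec:other} treats rings and lattices, and Section \ref{sec:con} concludes. Proofs are in the appendices.

\section{Problem Statement and Preliminaries}\label{sec:model}

\subsection{Problem Statement}

Node $i$ observes $Y_i$ in a space with a nontrivial, countably generated $\sigma$-field, such as $\mathbb R^d$. The samples are independent. Under $H_0$ they all have law $p$. Under $H_{1,I}$, where $I$ is a candidate structure, they have law $q$ on $I$ and law $p$ elsewhere. On the line $1,\ldots,n$, the candidates are the intervals with $I_{\min}\leq|I|\leq I_{\max}$. As in \cite{ZLP}, the risk is
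\[
R^{(n)}(p,q)=P(H_1|H_0)+\max_I P(H_0|H_{1,I}).
\]
\begin{definition}
A sequence of tests is universally consistent if $R^{(n)}(p,q)\to0$ for every fixed pair $p\neq q$.
\end{definition}

Tests must be carried out by the nodes, as follows.

\begin{definition}
In a $b$-bit protocol, each link carries a conversation of at most $b$ bits. The bits exchanged so far on a link determine whether its conversation is over and, if not, which end speaks next. Each node performs a sequence of operations, either sending a bit or waiting for one, and chooses each operation from its sample and its history. Every execution must end with all conversations complete. A designated node then announces the decision. All rules may depend on the node, on $n$, and on a random seed shared by all nodes.
\end{definition}

This includes every fixed schedule of transmissions, and also lets nodes choose adaptively the order in which they use their links. Nodes cannot signal for free through timing. The complete conversation on a link is its \emph{transcript}. Given the seed, a link has at most $M=2^b$ possible transcripts.

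\subsection{Preliminaries on Queries and Chain Tests}\label{sec:prelim}

Let $A_1,A_2,\ldots$ be a countable algebra generating the $\sigma$-field, so that distinct distributions differ on some $A_i$. Fix an integer $J\geq4$. For $i\leq J$ and $2\leq v\leq J-2$, form the \emph{pair of queries} $(A_i,v)$ and $(A_i^c,J-v)$. Let $\Sigma$ be the list of all these queries. A distribution $\mu$ is \emph{low} for $(A,v)$ if $\mu(A)\leq v/J$, and \emph{high} if $\mu(A)\geq(v+1)/J$.

Every distribution is low for at least one query of each pair. Call $p,q$ \emph{$J$-separated} if, in some pair, $p$ is high for one query and $q$ for the other. Any $p\neq q$ are $J$-separated for all large $J$.

Our protocols compute one flag per query and decide $H_1$ if both flags of some pair are raised. It suffices to construct, for each fixed $J$ and all $n\geq n_J$, a protocol within the budget whose risk is at most $3/J$ for all $J$-separated $p,q$. Letting $J$ grow slowly with $n$ then gives universal consistency.

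A \emph{chain test} of length $\ell$ and width $m$ reads $\ell$ bits in order, keeps one of $m$ states between bits, and finally fires or does not. Its update rule is deterministic and may depend on the position. Fix $0<\theta_0<\theta_1<1$. The test has \emph{exponents} $(x,y)$ if, on i.i.d.\ Bernoulli$(\theta)$ bits, it fires with probability at most $e^{-x}$ when $\theta\leq\theta_0$, and at least $1-e^{-y}$ when $\theta\geq\theta_1$. A chain test for the query $(A,v)$ reads the bits $1\{Y_i\in A\}$, with $\theta_0=v/J$ and $\theta_1=(v+1)/J$.

\begin{lemma}\label{lem:chain}
(a) For every integer $h\geq2$ there is a chain test of width $4$, exponents $(h,h)$ and length at most $h^C$, where $C=C(\theta_0,\theta_1)$.

(b) Suppose that a chain test has width $m$, length $\ell$ and exponents $(h,h)$, where $100\leq h\leq2\log\log n$. If $\exp^{(d)}(\sqrt h/2)\geq n$, then there is one of width $m+d+1$, exponents $(2\log n,\log\log n)$ and length at most $64\,\ell h^{-2}\log n\log\log n$.
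\end{lemma}
\begin{proof}
See Appendix \ref{app:suff}.
\end{proof}

\section{Line Network}\label{sec:line}

\subsection{Test and Performance}\label{sec:test}

Fix $J$. On the first $s$ nodes place one \emph{short} chain test for each query, of width $4$ and with both errors at most $1/(2J|\Sigma|)$. Here $s$ depends only on $J$. Do the same on the last $s$ nodes. Fill the space between with consecutive \emph{periods}. Each period contains one \emph{long} chain test for each query, with exponents $(2\log n,\log\log n)$.

A single message travels from node $1$ to node $n$. It holds the state of the current chain test and the $|\Sigma|$ flags. A flag is raised when any test for its query fires.

\begin{theorem}\label{thm:suff}
Suppose that $n-I_{\max}\to\infty$ and that one of the following holds:
\begin{enumerate}
\item[(i)] $2^b=\omega(\log^*n)$ and $I_{\min}=\omega(\Psi(n,b))$;
\item[(ii)] $b\to\infty$ and $I_{\min}=\Omega(\log n\,\log\log n\,\log^{(j)}n)$ for some fixed $j\geq1$.
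\end{enumerate}
Then a deterministic one-way $b$-bit protocol is universally consistent.
\end{theorem}
\begin{proof}
See Appendix \ref{app:suff}.
\end{proof}

\subsection{Necessary Conditions}

\begin{theorem}\label{thm:conv}
If any sequence of $b$-bit protocols on the line is universally consistent, then
\[
b\to\infty,\qquad n-I_{\max}\to\infty,\qquad I_{\min}=\omega(\Psi(n,b)).
\]
\end{theorem}
\begin{proof}
See Appendices \ref{app:lemmas} and \ref{app:conv}. We first show that some candidate interval must export a polynomially large likelihood ratio through its two boundary links. We then bound the number of nodes needed to build up such a ratio.
\end{proof}

The two theorems combine as follows.

\begin{theorem}[Optimality]\label{thm:opt}
(a) Let $2^b=\omega(\log^*n)$. A universally consistent $b$-bit protocol on the line exists if and only if $I_{\min}=\omega(\Psi(n,b))$ and $n-I_{\max}\to\infty$.

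(b) A budget $b$ permits universal consistency for all sequences with $I_{\min}=\omega(\log n)$ and $n-I_{\max}\to\infty$ if and only if
\[
b\geq\log_2\log\log n-O(1).
\]
\end{theorem}
\begin{proof}
Only necessity in (b) needs comment. If $\Psi(n,b)/\log n$ is unbounded, choose $I_{\min}=\omega(\log n)$ with $I_{\min}\leq\Psi(n,b)$ along a subsequence, and apply Theorem \ref{thm:conv}.
\end{proof}

The method also applies to the classical tandem problem.

\begin{proposition}\label{prop:tandem}
Let $p,q$ be known distributions on a finite set, with $|\log(q/p)|\leq\epsilon$. Suppose that node $n$ of a line must decide whether all samples have law $p$ or all have law $q$. For every $b$-bit protocol, the sum of the two error probabilities is at least $\exp(-2\epsilon\sqrt{2^bn})$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:lemmas}.
\end{proof}

\section{Generalization to Other Networks}\label{sec:other}

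\subsection{Detecting an Interval in a Ring}

On a ring of $n$ nodes, the candidates are the arcs with $I_{\min}\leq|I|\leq I_{\max}$. Put $I_*=\min\{I_{\min},n-I_{\max}\}$.

\begin{theorem}[Optimality]\label{thm:ring}
Universal consistency of $b$-bit protocols on the ring requires $b\to\infty$ and $I_*=\omega(\Psi(n,b))$. Conversely, condition (i) or (ii) of Theorem \ref{thm:suff}, with $I_*$ in place of $I_{\min}$, is sufficient.
\end{theorem}
\begin{proof}
See Appendix \ref{app:ring}.
\end{proof}

Our converses use only two-point distributions, for which an $n$-bit protocol can run any centralized test. They therefore also settle the two gaps concerning $I_{\max}$ in \cite{ZLP}. The exact condition is $n-I_{\max}\to\infty$ on the line and $n-I_{\max}=\omega(\log n)$ on the ring.

\subsection{Detecting Disks and Rectangles in Lattices}

Consider $\{1,\ldots,n\}^r$ with links between nearest neighbors. A rectangle is a product of $r$ intervals, and may be one node thick.

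\begin{theorem}\label{thm:lattice}
For every $r\geq2$ there is a constant $b_r$ with the following property. Let $k_n=\omega(\log n)$, and suppose that every candidate structure and its complement each contain a rectangle of at least $k_n$ nodes. Then a deterministic $b_r$-bit protocol with a fixed schedule is universally consistent.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lattice}.
\end{proof}

A rectangle other than the whole lattice misses an entire face. A disk $D$ lying within the planar lattice contains a square of $\Omega(|D|)$ nodes and misses a corner square of side $\lfloor n/10\rfloor$. Theorem \ref{thm:lattice} thus covers both lattice problems of \cite{ZLP}, under the same size conditions as the centralized test.

A few extra rows do not have this effect. Consider a strip of $w$ rows with a fixed schedule, where the candidates are intervals of the first row. Merge each column into one node, and absorb the samples of the other rows into the seed. This gives a $wb$-bit protocol on a line. Steps 2 and 3 of Appendix \ref{app:conv} use only one background distribution at a time, so they apply and give $I_{\min}=\omega(\Psi(n,wb))$.

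\section{Conclusion}\label{sec:con}

Lines and rings need $\log_2\log\log n-O(1)$ bits per link to retain the resolution of a centralized nonparametric test, and interaction does not lower this requirement. Lattices need only a constant number. We have not determined the exact resolution of the line when $2^b=O(\log^*n)$, nor the least possible value of $b_r$.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proofs of Lemma \ref{lem:chain} and Theorem \ref{thm:suff}}\label{app:suff}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Run $N$ copies of a test with exponents $(x,y)$ on consecutive blocks. Their AND has exponents $(Nx,y-\log N)$, and their OR has exponents $(x-\log N,Ny)$. Either needs one extra state, which records that the outcome is already decided.

(a) Let $u$ be the least integer with $4h(\theta_0/\theta_1)^u\leq1/e$. The AND of $u$ bits has width $2$. The OR of $\lceil2h\theta_1^{-u}\rceil$ copies fires with probability at most $1/e$ for $\theta\leq\theta_0$, and at least $1-e^{-2h}$ for $\theta\geq\theta_1$. Take the AND of $h$ copies of this test. Since $u=O(\log h)$, the length is polynomial in $h$.

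(b) Put $x_0=y_0=h$ and
\[
N_i=\lfloor e^{\sqrt{y_i}}\rfloor,\qquad x_{i+1}=y_i-\sqrt{y_i},\qquad y_{i+1}=N_ix_i.
\]
Alternating AND and OR, with $N_i$ copies at stage $i$, gives tests of width $m+i$ and length $\ell_i=\ell N_0\cdots N_{i-1}$ whose exponents are $x_i,y_i$ in some order. For a given $i$ we can obtain either order, by choosing which operation comes first.

By induction, $90\leq x_i\leq y_i$ and $y_{i+1}\geq45e^{\sqrt{y_i}}\geq y_i^2$. Stage $i$ multiplies $\ell_i/(x_iy_i)$ by $(1-y_i^{-1/2})^{-1}$, so $\ell_i/(x_iy_i)\leq2\ell/h^2$ for all $i$. Also $\sqrt{y_{i+1}}/2\geq\exp(\sqrt{y_i}/2)$, whence $y_d\geq n$.

Let $B=2\log\log n$, and let $i<d$ be the last index with $y_i\leq B$. Start from the test with exponents $(y_i,x_i)$. The OR of $\lceil B/x_i\rceil\leq\min\{N_i,2B/x_i\}$ copies has exponents $(y_i/2,B)$. The AND of $\lceil4\log n/y_i\rceil\leq8\log n/y_i\leq\log n$ copies of that test has the required exponents. Its length is at most $16B\log n\cdot\ell_i/(x_iy_i)$.
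\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Fix $J$. Constants may depend on $J$ but not on $p,q$. The flags leave $m=2^{b-|\Sigma|}\to\infty$ states for the chain tests.

In case (i), count the ones among $\ell=\lfloor\min\{m/2,\log\log n\}\rfloor$ bits and compare the count with $\ell(\theta_0+\theta_1)/2$. This has width $\ell+1$. By Hoeffding's inequality, both exponents are $h=\ell/(2J^2)$. Lemma \ref{lem:chain}(b) with $d=\log^*n=o(m)$ gives long tests of width at most $m$ and length $O(\Psi(n,b))$.

In case (ii), take $d=j+3$ and $h=\lceil4(\log^{(d)}n)^2\rceil$, and apply both parts of Lemma \ref{lem:chain}. The long tests have width $j+8$ and length $O(h^C\log n\log\log n)$, where $h^C=o(\log^{(j)}n)$.

In both cases a period has length $o(I_{\min})$. Under $H_0$, an error requires a test to fire although $p$ is low for its query. This has probability at most $1/J+n\cdot n^{-2}$. Under $H_{1,I}$ with $n$ large, $I$ contains a whole period, and its complement contains the first $s$ or the last $s$ nodes. If $p,q$ are $J$-separated, a long test inside $I$ and a short test outside it raise both flags of a pair, except with probability $1/\log n+1/J$. The risk is thus eventually at most $3/J$, as required in Section \ref{sec:prelim}.
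\end{proof}

\section{Lemmas on Interactive Protocols}\label{app:lemmas}

Fix a deterministic protocol on a line or an oriented ring. Let $p,q$ be distributions on a finite set with $|\log(q/p)|\leq\epsilon$.

A \emph{labeling} assigns transcripts to links. It is \emph{consistent} at a node with a given sample if the node, on receiving the bits that the labeling prescribes, sends the prescribed bits and completes its conversations. Two distinct transcripts of a link \emph{split left} if the first bit in which they differ is sent by the left end. Otherwise they \emph{split right}. We use two facts.

\begin{enumerate}
\item[(F1)] Given all samples, the true execution is the only labeling consistent at every node. Indeed, by induction over the operations of the true execution, each agrees with any such labeling.
\item[(F2)] Suppose that two labelings are consistent at a node with the same sample, and differ on one of its links. Then they split left on its left link or split right on its right link. Indeed, the node acts identically in both until it first receives different bits.
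\end{enumerate}

Consider $k$ consecutive nodes, renumbered $1,\ldots,k$, with node $t$ between links $t-1$ and $t$. Fix a transcript $c_0$ of link $0$. For a transcript $c$ of link $t$, let $P_t(c)$ be the $p^{\otimes t}$-probability that $c_0$ and $c$ can be joined by a labeling consistent at nodes $1,\ldots,t$. Put $P_0(c)=1\{c=c_0\}$. Define $Q_t$ likewise from $q$.

Given the samples, the joining labeling is unique. By (F2), two different ones would split right on the first link where they differ, and then on every later link, including link $t$. Hence, if $R_t(y)$ is the set of pairs of transcripts consistent at node $t$ with sample $y$,
\begin{equation}\label{eq:forward}
P_t(c')=\sum_yp(y)\sum_{c:(c,c')\in R_t(y)}P_{t-1}(c),
\end{equation}
and similarly for $Q_t$. The numbers $P_t(c)$ need not sum to one.

Call a set $\tau$ of transcripts of a link \emph{admissible} if any two of its members split left. Such a set is compatible with a single strategy of the right end. The empty set is admissible. For $x>0$ define
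\[
E_t(x)=\max_{\tau\text{ admissible}}\ \sum_{c\in\tau}\big(Q_t(c)-xP_t(c)\big).
\]

\begin{lemma}\label{lem:E}
The functions $E_t$ take values in $[0,1]$ and are convex, nonincreasing and piecewise affine, with at most $M$ breakpoints. Moreover $E_0(x)=(1-x)_+$, and
\begin{equation}\label{eq:rec}
E_t(x)\leq\sum_yq(y)\,E_{t-1}\big(xp(y)/q(y)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau$ be admissible on link $t$, and fix $y$. Consider the pairs $(c,c')\in R_t(y)$ with $c'\in\tau$. No two of them split right on link $t$, so by (F2) any two split left on link $t-1$. Their first entries are therefore distinct and form an admissible set $\tau_y$. By \eqref{eq:forward},
\[
\sum_{c'\in\tau}\big(Q_t(c')-xP_t(c')\big)=\sum_yq(y)\sum_{c\in\tau_y}\Big(Q_{t-1}(c)-x\frac{p(y)}{q(y)}P_{t-1}(c)\Big).
\]
This proves \eqref{eq:rec}, and $E_t\leq1$ follows by induction. Apart from the number of breakpoints, the other claims are immediate from the definition.

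The transcripts of link $t$ are the leaves of a binary tree, and $E_t$ is computed from the leaves upward. A leaf $c$ has value $(Q_t(c)-xP_t(c))_+$. Where the left end speaks, the values of the children are added. Where the right end speaks, an admissible set can meet only one subtree, so their maximum is taken.

Every function so obtained is convex and vanishes for large $x$, because $Q_t(c)\leq e^{\epsilon t}P_t(c)$. Its number of breakpoints thus equals its number of nonzero affine pieces. This number is at most one at a leaf, and it is subadditive under sums. It is also subadditive under maxima: each nonzero piece of a maximum lies on the line of a nonzero piece of a child, and convexity lets each line appear only once. The number at the root is at most the number of leaves.
\end{proof}

Let $K(\lambda)$ count the $t\in\{0,\ldots,k-1\}$ for which $E_t$ has a breakpoint in $[e^{\lambda-\epsilon},e^{\lambda+\epsilon}]$. Then
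\begin{equation}\label{eq:K}
\int_{\mathbb R}K(\lambda)\,d\lambda\leq2\epsilon Mk.
\end{equation}
Since $p/q$ has mean one under $q$, inequality \eqref{eq:rec} gives
\begin{equation}\label{eq:step}
E_{t+1}(e^\lambda)\leq
\begin{cases}
E_t(e^{\lambda-\epsilon}) & \text{always},\\
E_t(e^\lambda) & \text{if $t$ is not counted by } K(\lambda).
\end{cases}
\end{equation}

\begin{lemma}\label{lem:band}
Let $\epsilon\leq1$, and let $H\geq1$ be an integer. If $E_k(e^{3H})\geq\gamma>0$, then
\[
8\epsilon^2Mk\geq H\log(\gamma H/3).
\]
\end{lemma}
\begin{proof}
The function $G(\lambda)=\max_{0\leq t\leq k}E_t(e^\lambda)$ is nonincreasing with values in $[0,1]$. So at least $H/2$ indices $i\in\{0,\ldots,H-1\}$ satisfy $G(3i)-G(3i+3)\leq2/H$. For such an $i$, put
\[
f_t(x)=G(3i)+1/H-E_t(x).
\]
This function is concave, nondecreasing, and positive at $x_0=e^{3i}$. For $x\geq ex_0$ its slopes are therefore at most $f_t(x)/(x-x_0)\leq2f_t(x)/x$. Thus $\log f_t(e^\lambda)$ is $2$-Lipschitz on $\lambda\geq3i+1$.

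Fix $\lambda\in[3i+2,3i+3]$. By \eqref{eq:step}, as $t$ increases, $\log f_t(e^\lambda)$ decreases at most $K(\lambda)$ times, each time by at most $2\epsilon$. Initially $f_0(e^\lambda)\geq G(3i)\geq\gamma$. At a time $t$ attaining $G(3i+3)$, we have $f_t(e^\lambda)\leq3/H$. Hence $2\epsilon K(\lambda)\geq\log(\gamma H/3)$. Integrate over these disjoint unit intervals and use \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tandem}]
It suffices to treat a fixed seed. Add a link $0$ with an empty conversation, and a link $n$ on which node $n$ sends its decision. Take $k=n$. Let $\alpha,\beta$ be the errors under $p,q$, and suppose that $\alpha+\beta\leq e^{-h}$ with $h>0$. The set consisting of the decision ``$q$'' is admissible, so $1-E_n(x)\leq\beta+x\alpha$.

The functions $f_t=1-E_t$ are concave and nondecreasing, and they are positive on $(0,\infty)$ by \eqref{eq:step}. Hence $\log f_t(e^\lambda)$ is $1$-Lipschitz. For $0\leq\lambda\leq h$, it falls from $0$ at $t=0$ to at most $\lambda-h$ at $t=n$. So $\epsilon K(\lambda)\geq h-\lambda$, and \eqref{eq:K} gives $h^2/2\leq2\epsilon^2Mn$.
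\end{proof}

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Fix $0<\epsilon\leq1$ and distinct two-point distributions with $|\log(q/p)|\leq\epsilon$.

\emph{Step 1: the first two conditions.} If $|I|=I_{\max}$, the law under $H_{1,I}$ has density at most $e^{\epsilon(n-I_{\max})}$ with respect to $q^{\otimes n}$. The latter is itself a null law, under which alarms have vanishing probability. Hence $n-I_{\max}\to\infty$.

Next, fix distinct two-point distributions $p_1,\ldots,p_J$ and a candidate $I$. For each $i$, draw a vector $U_i$ of samples from $p_i$ for $I$, and a vector $V_i$ for its complement. For large $n$, a union bound gives a seed and a draw for which the decision on $(U_i,V_j)$ is $H_0$ exactly when $i=j$. Suppose that $(U_i,V_i)$ and $(U_j,V_j)$, with $i\neq j$, gave the same transcripts on the boundary of $I$. By (F1), the executions could be pasted together, and $(U_i,V_j)$ would also give $H_0$. This is a contradiction, so $M^2\geq J$. As $J$ is arbitrary, $b\to\infty$.

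\emph{Step 2: some interval exports a large likelihood ratio.} Put $k=I_{\min}$. We need only consider those $n$ with $k\leq\sqrt n$. Choose $N=\lceil n^{1/3}\rceil$ disjoint intervals $I_1,\ldots,I_N$ of length $k$, avoiding the end nodes and the deciding node. Let $\mP_0$ and $\mP_l$ be the laws under $H_0$ and $H_{1,I_l}$, and let $D$ be the event of deciding $H_1$. Fix a seed for which
\[
\mP_0(D)+\frac1N\sum_l\mP_l(D^c)=o(1).
\]

Let $B_l$ be the pair of boundary transcripts of $I_l$, and put
\[
\Lambda_l=\prod_{i\in I_l}\frac{q(Y_i)}{p(Y_i)},\qquad Z_l=\mE_0[\Lambda_l\mid B_l].
\]
By (F1), prescribing $B_l$ imposes separate conditions on the samples inside and outside $I_l$. These two groups are therefore independent given $B_l$. Also, $D$ is determined by $B_l$ and the outside samples. Consequently
\[
\mP_l(D,\ Z_l\leq N)=\mE_0[1_D\tilde Z_l],\qquad\text{where }\tilde Z_l=Z_l1\{Z_l\leq N\}.
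\]
For $l\neq l'$, prescribing both $B_l$ and $B_{l'}$ imposes the same conditions on $I_l$ and $I_{l'}$ as before, and a separate one on the remaining nodes. Hence $\mE_0[Z_lZ_{l'}]=\mE_0[\Lambda_l\Lambda_{l'}]=1$. Since $0\leq\tilde Z_l\leq Z_l$ and $\mE_0\tilde Z_l^2\leq N$, the average of the $\tilde Z_l$ has second moment at most $2$. By Cauchy--Schwarz,
\[
\frac1N\sum_l\mP_l(D,\ Z_l\leq N)\leq\sqrt{2\mP_0(D)}=o(1).
\]
For large $n$, some $l$ thus has $\mP_l(Z_l>N)\geq1/2$. As $Z_l\leq e^{\epsilon k}$, this implies
\begin{equation}\label{eq:first}
k\geq\frac{\log n}{3\epsilon}.
\end{equation}

\emph{Step 3: the cost of that ratio.} Number the links of this interval $0,\ldots,k$, as in Appendix \ref{app:lemmas}. For some transcript $c_0$, the event that link $0$ carries $c_0$ and $Z_l>N$ has $\mP_l$-probability at least $1/(2M)$. Fix the outside samples so that its conditional probability is also at least $1/(2M)$. Let $\tau$ be the set of transcripts of link $k$ that then occur on this event. When $B_l=(c_0,c)$ we have $Z_l=Q_k(c)/P_k(c)$. Therefore
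\[
\sum_{c\in\tau}Q_k(c)\geq\frac1{2M},\qquad Q_k(c)>NP_k(c)\quad\text{for }c\in\tau.
\]

The set $\tau$ is admissible. Otherwise two executions with the same outside samples split right on link $k$. By (F2) they split right on every later link, which contradicts (F2) at the last node of the line. It follows that $E_k(N/2)\geq1/(4M)$.

Apply Lemma \ref{lem:band} with $H=\lfloor\frac13\log(N/2)\rfloor$ and $\gamma=1/(4M)$. If $M\leq\log\log n$, then for large $n$
\begin{equation}\label{eq:second}
k\geq\frac{H}{8\epsilon^2M}\log\frac H{12M}\geq\frac{\log n\log\log n}{100\,\epsilon^2M}.
\end{equation}
If $M>\log\log n$, then $\Psi(n,b)\leq2\log n$ and \eqref{eq:first} is enough. In both cases $k\geq\Psi(n,b)/(200\epsilon)$ for large $n$. Since $\epsilon$ is arbitrary, $k=\omega(\Psi(n,b))$. \qed

\section{Proof of Theorem \ref{thm:ring}}\label{app:ring}

For sufficiency, leave one link unused and run the protocol of Section \ref{sec:test} on the resulting line. A candidate arc and its complement each contain an interval of this line of length at least $I_*/2$, and hence a whole period. The type I bound is unchanged. For $J$-separated $p,q$, the type II error is at most $2/\log n$.

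For necessity, Step 1 of Appendix \ref{app:conv} is unchanged. Now place $q$ on any arc of length $k=I_*$ and $p$ elsewhere. This is an alternative for the pair $(p,q)$ if $k=I_{\min}$, and for the pair $(q,p)$ if $k=n-I_{\max}$. A universally consistent protocol must distinguish it from $p^{\otimes n}$ in either case, so Step 2 applies. In Step 3, only the proof of admissibility changes. A right split on link $k$ would propagate around the ring to link $0$, where both executions carry $c_0$. \qed

\section{Proof of Theorem \ref{thm:lattice}}\label{app:lattice}

Fix $J$, and choose $\eta\in(0,1/4)$ with $2^{r+1}e\,\eta^{1/15}\leq1/2$. Let $w$ be a large constant depending on $J$ and $r$. The budget must not depend on $J$ or $w$.

Cover the lattice by $2^r$ corner cubes, called \emph{regions}, of side $w2^H\in(n/2,n]$. Give each region coordinates starting from $0$, and divide it dyadically. Cubes of level $j$ have side $w2^j$, and those of level $0$ are \emph{cells}. Steps 1--3 are carried out in every region.

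\emph{Step 1: marking cells.} On each of the $rw^{r-1}$ axis-parallel lines of a cell, place one width-$4$ chain test for each query, on disjoint segments. Give each test errors at most $\eta/(rw^{r-1})$. By Lemma \ref{lem:chain}(a) the lengths are polynomial in $\log w$, so the tests fit when $w$ is large. Use the same arrangement on every line, and let $\rho_\sigma$ be the position at which the test for query $\sigma$ ends.

A cell is \emph{marked} for $\sigma$ if one of its tests for $\sigma$ fires. Marks of different cells are independent. A cell is marked with probability at most $\eta$ if its samples have a low distribution. It is marked with probability at least $3/4$ if the samples on one full line have a high distribution.

The outcomes for direction $i$ lie in the slice of the cell with $i$th coordinate $\rho_\sigma$. Compute their OR along a spanning tree of this slice, rooted at the node $(\rho_\sigma,\ldots,\rho_\sigma)$ of the cell. That node then knows the mark. A link lies on one line and in at most $r-1$ such slices, so this step uses at most $r+1$ bits per link.

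\emph{Step 2: regional flags.} Fix a query. Give a cell score $14$ if it is marked and $0$ otherwise. Give a larger cube the score $(s-1)_+$, where $s$ is the sum of its children's scores. Raise the regional flag if the region has positive score. By induction, that score equals
\[
\max_{\mathcal T}\big(15\cdot\#\{\text{marked cells in }\mathcal T\}-|\mathcal T|\big),
\]
where $\mathcal T$ ranges over sets of dyadic cubes closed under taking parents, including the empty set.

A set $\mathcal T$ of positive value has $N>H$ members and more than $N/15$ marked cells. A $2^r$-ary tree has at most $\binom{2^rN}{N}\leq(2^re)^N$ subtrees of size $N$ containing the root. If all samples have a low distribution, the flag is therefore raised with probability at most
\[
\sum_{N>H}(2^re)^N2^N\eta^{N/15}\leq2^{-H}=o(1).
\]

Suppose instead that a rectangle of at least $k_n$ nodes has a high distribution. Some region meets it in a rectangle of at least $2^{-r}k_n$ nodes. Trim the longest side of this rectangle to cell boundaries, which for large $n$ removes at most half of it. The cells meeting the remainder form a box of $N\geq k_n/(2^{r+1}w^r)$ cells, each containing a full line of the rectangle. With probability $1-o(1)$, at least $N/2$ are marked.

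Let $\mathcal T$ consist of these cells and their ancestors. Let $\ell$ be the longest side of the box, measured in cells. At level $j$, the set $\mathcal T$ has at most $(\ell2^{-j}+2)N/\ell\leq3N2^{-j}$ members if $2^j\leq\ell$, and at most $2^r$ otherwise. Since $N=\omega(\log n)$, we get $|\mathcal T|\leq6N+2^r(H+1)\leq7N$ for large $n$. As $15N/2>7N$, the flag is raised with probability $1-o(1)$.

\emph{Step 3: computing the scores.} A score at level $j$ has $O_r(j+1)$ binary digits. Using ordinary adders, all scores and regional flags are computed by a Boolean circuit with the following properties. Fan-in and fan-out are at most two. Each cube of level $j$ owns the same list of $g_j\leq C_r|\Sigma|(j+1)$ gates, and the gates of level $0$ are the marks. Every wire stays within a cube or goes from a cube to its parent.

Take $w$ so large that $\sum_jg_j/(w2^j)\leq1$. To each entry of the level-$j$ list, assign a residue class modulo $w2^j$, in such a way that all assigned classes are disjoint sets of integers. The marks take the classes $\rho_\sigma$. The assignment can be continued level by level, because earlier levels occupy only a fraction $\sum_{i<j}g_i/(w2^i)$ of the classes modulo $w2^j$.

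Place each gate at the node of its cube whose coordinates all lie in its class. Route each wire by correcting the coordinates one at a time. The route stays in the cube of the receiving gate.

Consider a link in direction $i$. Since $r\geq2$, we may fix $i'\neq i$. On any route through the link, the $i'$th coordinate of the link equals that of one of the two end gates. This coordinate determines the level of that gate and its entry in the list. The link lies in the gate's cube or in its parent, which leaves at most $2^r$ choices of gate. Each gate has at most four wires. So at most $2^{r+2}$ wires use the link, and each carries one bit.

\emph{Step 4: the decision.} The flag of a query is the OR of its $2^r$ regional flags. A token visits the nodes holding the regional flags, treating the pairs of queries in turn, and is routed as in Step 3. It carries three bits: the two flags of the current pair, and whether an earlier pair had both flags raised. Within a region, these nodes differ in every coordinate. At most $2^r$ stops therefore share a given value of a given coordinate, and at most $2^{r+1}$ legs of the tour use any link. The last stop announces the decision.

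Altogether each link carries at most $b_r=2^r(r+1+2^{r+2})+3\cdot2^{r+1}$ bits. By Step 2, the risk tends to zero uniformly over $J$-separated $p,q$. Letting $J$ grow slowly completes the proof. \qed

\end{document}
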